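# The Approximation Threshold of Task Cascade Assembly

Claude

*Autonomous unpublished manuscript*

## Abstract

A task cascade sends each document through a sequence of cheap LLM calls and invokes an expensive oracle only if none of them is confident. Shankar, Zeighami, and Parameswaran proved that finding the cheapest cascade is NP-hard, by reduction from Min-Sum Set Cover. That problem has approximation threshold 4, and so does cascade construction when a call costs the same on every input. LLM calls, however, are billed by the token.

We determine the threshold under token pricing, for candidate tasks that meet the accuracy target in any order. Let $\rho$ be the ratio of the longest document to the shortest. Unless P = NP, the best polynomial-time approximation ratio is

$$\ln\rho-2\ln\ln\rho+O(1).$$

For $n$ documents of unrestricted lengths, it is $(1\pm\varepsilon)\ln n$. The lower bounds need only one proxy model, full documents, and error-free tasks. The matching algorithms are deterministic and account exactly for prefix caching, with any fixed number of models and document fractions. If tasks can instead exhaust the error budget, no polynomial ratio is achievable.

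## 1 Introduction

Data systems now evaluate natural-language predicates over text by calling a large language model (LLM) on each row. To lower the bill, Shankar, Zeighami, and Parameswaran [1] introduced *task cascades*. Each stage of a task cascade chooses a model, an operation, and a portion of the document, and a document exits at the first confident stage. The optimizer must select the stages and order them. The following example shows why document lengths matter for this choice.

**Example 1.1 (Memos and Contracts).** An archive holds many short memos and a few very long contracts. Cheap checks can resolve the memos, while the contracts need the oracle and its detailed instructions. A memo that reaches the oracle wastes the cost of those instructions, so the checks should catch almost every memo. But each check also rereads every contract, so there should be few checks. The optimizer therefore has to cover almost all memos with few checks.

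**Prior Work and Limitations.** Theorem 3.1 of [1] shows that constructing an optimal task cascade is NP-hard, by reduction from Min-Sum Set Cover (MSSC). MSSC has a 4-approximation, and any smaller constant is NP-hard to achieve [2]. The authors of [1] design a greedy algorithm by analogy and prove no ratio for it. The strongest result on cascades that we know of is Streeter's [3], which gives a 4-approximation and $(4-\varepsilon)$-hardness. In these results a stage costs the same on every input. Treating all documents as equally long gives only the ratio $4\rho$, even without caching.

**Count the Tokens, Not Just the Documents.** A stage pays for its prompt in proportion to the *number* of remaining documents. It pays for reading in proportion to their *total length*. Either quantity can fall by a factor of nearly $\rho$ while the other barely moves. This effect determines the approximation threshold.

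Our contributions are:

1. We strengthen NP-hardness to hardness of approximation within $\ln\rho-2\ln\ln\rho-4$, and within $(1-\varepsilon)\ln n$.
2. We match the first bound up to an additive constant and the second in its leading constant. For every $\rho$ we also achieve the explicit ratio $(1+\sqrt{1+\ln\rho})^2+\varepsilon$.
3. We show that some assumption on accuracy is necessary. Without one, no ratio polynomial in $n$ is achievable for any fixed target $\alpha\in(0,1)$.

Section 2 defines the problem and states the main theorem. Section 3 proves the lower bounds and gives the algorithms. Section 4 proves the scheduling lemma behind the sharp ratio, and Section 5 discusses related work.

## 2 Problem Setup and Approach

### 2.1 Setup

**Problem Setting.** We use the model of [1]. The input contains a set $D$ of $n$ documents and the models' predictions and confidences on them. Document $x$ has $|x|\ge1$ tokens and *normalized length* $\ell_x=|x|/\min_{x'}|x'|$. The instance has *spread* at most $\rho$ if every $\ell_x\le\rho$. Documents are part of the input, so their lengths are bounded by the input size.

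A task $T=(m,o,f,\tau)$ applies model $m$ with operation $o$ to the first $f|x|$ tokens of $x$. Its class-specific confidence thresholds $\tau$ determine the set $S_T\subseteq D$ of documents it resolves. We regard the oracle as a task with $S_T=D$. A cascade is a sequence of tasks ending with the oracle. It is feasible if it agrees with the oracle on at least $\alpha n$ documents.

The number $\kappa\ge2$ of available pairs $(m,f)$ is a fixed constant. The experiments in [1] have $\kappa=8$.

**Cost Model.** Each model has token prices $\lambda_{\rm in}>0$ and $0\le\lambda_{\rm cached}\le\lambda_{\rm in}$. Let $f'\le f$ be the largest fraction not exceeding $f$ that an earlier stage sent to $m$, or $0$ if there is none. Running $T$ on $x$ costs

$$f'|x|\,\lambda_{\rm cached}+(f-f')|x|\,\lambda_{\rm in}+|o|\,\lambda_{\rm in}.$$

Call a stage an *opener* if it is the first to use its pair $(m,f)$. Our algorithms use two consequences of this formula:

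- A non-opener costs $a_T+b_T\ell_x$, where $a_T>0$ and $b_T\ge0$ do not depend on the cascade.
- An opener costs $a_T+b^\circ_T\ell_x$, where $b^\circ_T$ is determined by the ordered list of openers.

Suppose that $N_i$ documents, of total normalized length $L_i$, reach stage $i$, and let $a_i,b_i$ be that stage's coefficients. Then

$$\mathrm{Cost}(\pi)=\sum_i\,(a_iN_i+b_iL_i).\tag{1}$$

**Problem Statement.** Given a pool $\mathcal T$ of tasks, we seek a feasible cascade of minimum cost, denoted OPT. The pool is *safe* if at most $(1-\alpha)n$ documents are resolved incorrectly by some task in it. Every cascade over a safe pool is feasible. The hard instances of [1] and [3] are of this kind, and at $\alpha=1$ the threshold selection step of [1] always produces a safe pool.

Let $r^*(\rho)$ be the infimum of the ratios achievable in deterministic polynomial time on safe instances of spread at most $\rho$.

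**Theorem 2.1.** *Assume P ≠ NP.*

*(a) As $\rho\to\infty$, we have $r^*(\rho)=\ln\rho-2\ln\ln\rho+O(1)$.*

*(b) For every $\rho\ge1$, we have $4\le r^*(\rho)\le(1+\sqrt{1+\ln\rho})^2$.*

*(c) On safe instances of unrestricted spread, for every $\varepsilon>0$, the ratio $(1+\varepsilon)\ln n+O_\varepsilon(1)$ is achievable and $(1-\varepsilon)\ln n$ is not.*

The lower bound of 4 is the known one [2, 3]: equal lengths, no cache discount, and a prohibitively expensive oracle give MSSC. The other bounds follow from Theorems 3.1, 3.3, and 3.7.

### 2.2 Overview of Our Approach

The lower bounds formalize Example 1.1. The main algorithm solves a linear program (LP) that assigns tasks fractionally to start times, and it samples each task in every round from its start time onward.

The difficulty is in spacing the start times. If they are too close, later tasks pay for documents that earlier tasks have not yet removed. If they are too far apart, earlier tasks are sampled many times while many documents remain. A single spacing has to control both terms of (1). Lemma 3.4 shows that a good spacing exists, and the algorithm enumerates enough information for the LP to exploit it.

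## 3 Cascade Construction

We first prove hardness (Section 3.1). We then give the algorithm for bounded spread (Section 3.2) and adapt it to unrestricted spread (Section 3.3).

### 3.1 Hardness of Approximating the Optimal Task Cascade

We use two published results about set systems $(U,\mathcal S)$.

- **Set cover** (Dinur and Steurer [5], building on [4, 6]). For every $\varepsilon>0$, approximating the minimum cover within $(1-\varepsilon)\ln|U|$ is NP-hard.
- **Coverage gap** (Ezra, Feldman, and Schlesinger [7, Proposition 3.2], extending Feige [4]). Fix $d>1$ and $0<\eta<1/e$. Given $(U,\mathcal S,k)$, it is NP-hard to distinguish two cases. In the first, some $k$ sets cover $U$. In the second, for every $\beta\le d$, any $\beta k$ sets miss at least $(e^{-\beta}-\eta)|U|$ elements.

**Theorem 3.1.** *Fix any positive token prices. Unless P = NP, no polynomial-time algorithm approximates the optimal task cascade within*

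*(a) $\ln\rho-2\ln\ln\rho-4$ on instances of spread at most $\rho$, for any sufficiently large fixed $\rho$; or*

*(b) $(1-\varepsilon)\ln n$, for any fixed $\varepsilon>0$.*

*This holds with one proxy model, full documents, $\alpha=1$, and a safe pool. It remains true if the algorithm may choose the thresholds.*

*Proof.* Scale prices so that a cached proxy token costs 1, a new proxy token costs $\lambda\ge1$, and a new oracle token costs $\Gamma$.

Given $(U,\mathcal S)$, create $\mu$ short documents of length $w$ for each element. Add $M$ long documents of length $\rho w$. The oracle labels every document True, and its prompt has $P$ tokens.

For each $S\in\mathcal S$, create a proxy task with a one-token prompt. It predicts True with confidence 1 on the documents of elements of $S$, and False with confidence $2/3$ on all other documents. Its thresholds accept only True. Other thresholds cannot help, since accepting False would mislabel the long documents.

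The long documents pass through every stage. So a cascade that uses $j$ sets and misses $v$ elements costs at least

$$jM\rho w+v\mu\Gamma P.\tag{2}$$

A cover of size $k$ gives a cascade of cost at most

$$(k+\lambda)(\mu|U|w+M\rho w)+k\lambda(\mu|U|+M)+M\Gamma(\rho w+P).\tag{3}$$

In both parts we may assume that $k$ exceeds any fixed constant, since covers of constant size can be found by enumeration.

*(a)* Replacing $\rho$ by $\lfloor\rho\rfloor$ changes the bound by $o(1)$, so let $\rho$ be an integer. Use the coverage gap with $d=\lceil\ln\rho\rceil$ and $\eta=1/\rho$. Set

$$\mu=\rho,\qquad M=d|U|,\qquad w=k,\qquad P=\lceil k^2\rho/(d\Gamma)\rceil,$$

and measure cost in units of $k^2\rho d|U|$.

In the first case, (3) is $1+2/d+O(1/k)\le1+3/d$.

In the second case, write $j=\beta k$. If $\beta>d$, then (2) exceeds $\ln\rho$. Otherwise (2) is at least

$$\beta+\frac{\rho e^{-\beta}-1}{d^2}\ \ge\ \ln\frac{\rho}{d^2},$$

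because $\beta+ae^{-\beta}\ge1+\ln a$ for every $a>0$. The ratio between the two cases is therefore at least

$$\frac{\ln\rho-2\ln d}{1+3/d}\ \ge\ \ln\rho-2\ln d-3=\ln\rho-2\ln\ln\rho-3-o(1).$$

*(b)* Set $\mu=M=w=1$, $\rho=|U|^2$, and $P=\lceil\rho/\Gamma\rceil$, so that $n=|U|+1$. Let $k\le|U|$ be the minimum cover size. By (3), $\mathrm{OPT}\le\rho k(1+O(1/k))$.

By (2), a cascade costs at least $\rho(j+v)$. Adding one set for each missed element turns it into a cover of size at most $j+v$. A $(1-\varepsilon)\ln n$ approximation would thus approximate set cover within $(1-\varepsilon/2)\ln|U|$. ∎

The next theorem explains why our algorithms assume a safe pool.

**Theorem 3.2.** *Fix a rational $\alpha\in(0,1)$ and $\varepsilon\in(0,1)$, and let thresholds be part of the solution. Suppose that all documents and prompts have one token, proxy tokens cost 1 whether cached or not, and oracle tokens cost $\Gamma\ge1$, where $\Gamma$ is part of the input. Then the oracle-only cascade is a $\Gamma$-approximation, and achieving ratio $\Gamma^{1-\varepsilon}$ is NP-hard. So is achieving any ratio polynomial in $n$.*

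*Proof.* Every cascade costs at least $2n$, and the oracle alone costs $2\Gamma n$. This proves the first claim.

It is NP-hard to distinguish set systems that have a cover of size at most $k$ from those that have none of size at most $k+1$: take two disjoint copies of a set cover instance. Given such a system, choose

$$n=\lceil1/\min(\alpha,1-\alpha)\rceil\,\bigl(|\mathcal S|+(k+1)|U|\bigr)$$

and create the following documents:

- $k+1$ True documents for each element;
- one False document $d_S$ for each set $S$;
- $\lfloor(1-\alpha)n\rfloor-k$ False padding documents;
- True padding documents to bring the total to $n$.

The task for $S$ predicts True on the documents of its elements, on $d_S$, and on all padding. It predicts False elsewhere. All confidences are 1, so thresholds only decide which classes a stage accepts.

Suppose that at most $k$ sets cover $U$. Run their tasks accepting True, and let the last one also accept False. The errors are the False padding and at most $k$ documents $d_S$. This cascade is feasible and costs at most $2kn$.

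Conversely, suppose that a feasible cascade sends nothing to the oracle. It mislabels all False padding, so it makes at most $k$ other errors. Consider the stages before the first one that accepts False, or all proxy stages if none does. Each set $S$ whose task accepts True there mislabels $d_S$, so there are at most $k$ such sets.

If these sets miss an element, its $k+1$ documents reach the first stage that accepts False. That stage cannot mislabel them all, so its set contains the element. Hence at most $k+1$ sets cover $U$.

Without such a cover, every feasible cascade therefore costs at least $2\Gamma$. The gap is at least $\Gamma/n^2$, and $\Gamma=n^C$ for a large enough constant $C$ proves both hardness claims. ∎

### 3.2 Assembling a Task Cascade

There are absolute constants $C_0\ge1$, $C_1$, and $\rho_0$ for which the following results hold. Let $r$ denote either

$$(1+\sqrt{1+\ln\rho})^2\quad(\rho\ge1)\qquad\text{or}\qquad\ln\rho-2\ln\ln\rho+C_1\quad(\rho\ge\rho_0).$$

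**Theorem 3.3.** *For every $\varepsilon>0$, there is a deterministic polynomial-time $(1+\varepsilon)r$-approximation for safe instances of spread at most $\rho$.*

Define $h(z)=1+z$ for $z\ge0$ and $h(z)=e^z$ for $z<0$. To interpret $h$, suppose that a document is removed at unit rate from time $z$ onward. Then $h(z)$ is the expected amount of time it is present after time $0$. We prove the next lemma in Section 4.

**Lemma 3.4 (Start times).** *Let $n_1,\dots,n_k$ be nonnegative integers with sum $n$ and $n_k\ge1$, and let $n_j\le l_j\le\rho n_j$. There are times $0=\varphi_1\le\dots\le\varphi_k\le C_0\ln(2n\rho)$ such that, for every $i$,*

$$\sum_jn_j\,h(\varphi_j-\varphi_i)\le r\sum_{j\ge i}n_j,\qquad\sum_jl_j\,h(\varphi_j-\varphi_i)\le r\sum_{j\ge i}l_j.$$

The algorithm has three steps:

1. **Enumeration.** Guess the openers and two sequences that price a task according to its start round.
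2. **Fractional assembly.** Solve an LP for each guess.
3. **Rounding.** Round each LP solution and return the cheapest cascade found.

#### 3.2.1 Enumeration

Fix a rational $\delta\in(0,1/4)$. Put $\gamma=\ln(1+\delta)$ and $H=\lceil C_0\ln(2n\rho)/\gamma\rceil$. For an integer $j$, the discrete counterpart of $h$ is

$$g(j)=\delta\sum_{u\ge0}(1+\delta)^{-(u-j)^+}=\begin{cases}1+\delta+\delta j,&j\ge0,\\(1+\delta)^{j+1},&j<0.\end{cases}$$

Both $g$ and $h$ are increasing. Since $\delta\le(1+\delta)\gamma$ and $(\ln h)'\le1$,

$$g(j)\le(1+\delta)\,h(j\gamma),\qquad h(z+\gamma)\le(1+\delta)\,h(z).\tag{4}$$

A *guess* consists of:

- an ordered list of openers with distinct pairs $(m,f)$ and nondecreasing rounds $s(T)\in\{0,\dots,H\}$; and
- two nonincreasing sequences $A_0,\dots,A_H$ and $B_0,\dots,B_H$ of powers of $1+\delta$ in $[(1+\delta)^{-H},\,2n\rho\,g(H)]$.

This interval contains $O(H)$ such powers, so there are $2^{O(H)}=(2n\rho)^{O(1/\delta)}$ monotone sequences. There are at most $(1+|\mathcal T|(H+1))^\kappa$ lists. The number of guesses is therefore polynomial.

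#### 3.2.2 Fractional Assembly

For $0\le s\le H$, the variable $z_{T,s}\in[0,1]$ assigns task $T$ to start round $s$, and $y_{x,s}\in[0,1]$ assigns document $x$ to it. We require $z_{T,s}=0$ unless the pair of $T$ has an opener whose round is at most $s$. The LP minimizes

$$V=\sum_{T\text{ opener}}\bigl(a_TA_{s(T)}+b^\circ_TB_{s(T)}\bigr)+\sum_{T\text{ non-opener}}\ \sum_sz_{T,s}\,(a_TA_s+b_TB_s)$$

subject to the following constraints, for all $x$ and $s$:

$$\sum_ty_{x,t}=1,\qquad y_{x,s}\le\sum_{T:\,x\in S_T}z_{T,s},\tag{5}$$

$$\sum_{x,t}y_{x,t}\,g(t-s)\le A_s,\qquad\sum_{x,t}\ell_x\,y_{x,t}\,g(t-s)\le B_s.\tag{6}$$

**Lemma 3.5.** *For some guess, the LP has value at most $(1+\delta)^3\,r\cdot\mathrm{OPT}$.*

*Proof.* Take an optimal cascade. Delete repeated tasks, which does not affect the other stages, and stop after the last stage that resolves a document. Call the result $T_1,\dots,T_k$. Let stage $j$ resolve $n_j$ documents of total normalized length $l_j$.

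Apply Lemma 3.4 and put $s_j=\lfloor\varphi_j/\gamma\rfloor\le H$. Guess the openers of this cascade, with these rounds. Let $A_s$ and $B_s$ be $\sum_jn_jg(s_j-s)$ and $\sum_jl_jg(s_j-s)$, rounded up to powers of $1+\delta$.

Set $z_{T_j,s_j}=1$, and set $y_{x,s_j}=1$ if $x$ exits at stage $j$. With all other variables zero, this solution is feasible. By (4),

$$g(s_j-s_i)\le(1+\delta)^2\,h(\varphi_j-\varphi_i).$$

Hence $A_{s_i}\le(1+\delta)^3rN_i$ and $B_{s_i}\le(1+\delta)^3rL_i$. Comparing $V$ with (1) proves the lemma. ∎

#### 3.2.3 Rounding

The sampling rule below adapts the kernel rounding of Bansal, Batra, Farhadi, and Tetali [8].

**Lemma 3.6.** *From a feasible solution of value $V$, one can compute in deterministic polynomial time a cascade of cost at most $V+\delta\cdot\mathrm{OPT}$.*

*Proof.* Let $W$ be the cost of the oracle-only cascade. Choose $H'>H$ with $(1+\delta)^{H-H'}W\le\delta\min_Ta_T$. The right side is at most $\delta\cdot\mathrm{OPT}$, and a polynomially large $H'$ suffices.

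In each round $u=0,\dots,H'-1$, do the following:

1. Append the openers assigned to round $u$, in their guessed order.
2. Select each pair $(T,s)$ with $s\le u$ independently with probability $\delta z_{T,s}$.
3. Append the selected tasks that are not yet in the cascade.

Finally, append the oracle, and cut the sequence at the oracle's first occurrence. The restriction on $z$ ensures that each non-opener appended in step 3 follows the opener of its pair.

Call $x$ *alive* at round $u$ if no task $T$ with $x\in S_T$ was selected in an earlier round. Only alive documents can reach the tasks appended in round $u$. By (5) and Jensen's inequality,

$$\Pr[x\text{ alive at }u]\le\exp\Bigl(-\delta\sum_ty_{x,t}(u-t)^+\Bigr)\le\sum_ty_{x,t}(1+\delta)^{-(u-t)^+}.\tag{7}$$

Define $\Psi$ by charging each opener, and each selection of a non-opener, for all documents alive at its round. Also charge the final oracle, at uncached prices, for all documents alive at $H'$. Then $\Psi$ is at least the cost of the cascade. We bound its three parts.

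- Selections in round $u$ are independent of which documents are alive at $u$. Summing (7) over $u\ge s$, a non-opener pair $(T,s)$ has expected charge at most
$$z_{T,s}\sum_{x,t}(a_T+b_T\ell_x)\,y_{x,t}\,g(t-s)\le z_{T,s}(a_TA_s+b_TB_s).$$
- An opener in round $s$ has expected charge at most $a_TA_s+b_T^\circ B_s$, because $(1+\delta)^{-(s-t)^+}\le g(t-s)$.
- The final oracle has expected charge at most $(1+\delta)^{H-H'}W\le\delta\cdot\mathrm{OPT}$.

Thus $\mathbb E\Psi\le V+\delta\cdot\mathrm{OPT}$.

The quantity $\Psi$ is a sum of polynomially many terms, each a rational multiple of a product of independent indicators. Its conditional expectations can be computed exactly. Fixing the selections one at a time, without increasing the conditional expectation, gives the required cascade. ∎

*Proof of Theorem 3.3.* Every cascade produced is feasible, because the pool is safe. By Lemmas 3.5 and 3.6, the cheapest costs at most $((1+\delta)^3r+\delta)\,\mathrm{OPT}$. Take $\delta$ small enough. ∎

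### 3.3 Unrestricted Document Lengths

**Theorem 3.7.** *For every $\varepsilon>0$, safe instances admit a deterministic polynomial-time approximation with ratio $(1+\varepsilon)\ln n+O_\varepsilon(1)$.*

*Proof.* Let $\rho$ be the spread of the instance. Take an optimal cascade, trimmed as in Lemma 3.5, and round each $N_i$ and $L_i$ up to a power of $1+\delta$. Group consecutive stages that have the same rounded pair, and call the resulting pairs $(A_s,B_s)$ for $s=1,\dots,J$.

These pairs form a chain in a grid of side $O(\ln(2n\rho)/\delta)$. We can therefore enumerate them in polynomial time, together with the openers and their groups.

Use the LP of Section 3.2.2 with two changes: replace $g(t-s)$ by $\mathbf 1[t\ge s]$, and require $y_{x,s}=0$ whenever $\ell_x>B_s$. For the correct guess, the optimal cascade gives a solution, so $V\le(1+\delta)\mathrm{OPT}$.

Let $K=\lceil\ln(n/\delta)\rceil$, and process the groups in order. For group $s$, first append its openers. Then make $K$ independent passes, each selecting every task $T$ independently with probability $z_{T,s}$, and append the new tasks. Finish with the oracle as before.

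Write $Y=\sum_{t<s}y_{x,t}$. By convexity, the probability that $x$ is alive at the start of group $s$ is at most

$$e^{-KY}\le1-Y+e^{-K}\le\sum_{t\ge s}y_{x,t}+\delta/n.$$

Call $x$ *late* if it is alive at the first group with $B_s<\ell_x$, or after group $J$ if there is no such group. At that point $Y=1$, so $x$ is late with probability at most $\delta/n$.

Let $\Psi$ charge each opener and each non-opener selection in group $s$ for the alive documents with $\ell_x\le B_s$. Their expected number is at most $A_s+\delta\le(1+\delta)A_s$. Their expected total length is at most $(1+\delta)B_s$. Hence $\mathbb E\Psi\le(1+\delta)KV$. If no document is late, $\Psi$ bounds the entire cost of the cascade.

Put $F=(1+\delta)KV/(1-2\delta)$. Then $\Psi+F\cdot\#\{\text{late documents}\}$ has mean at most $(1-\delta)F$. Conditional expectations find an outcome in which this quantity is below $F$. That outcome has no late document and costs less than

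$$F\le\frac{(1+\delta)^2}{1-2\delta}\,\lceil\ln(n/\delta)\rceil\cdot\mathrm{OPT}.$$

Take $\delta$ small enough. ∎

## 4 Choosing Start Times

We now prove Lemma 3.4. After passing to continuous time, we give one construction for each value of $r$.

### 4.1 Profiles and Clocks

An index with $n_j=0$ can share the start time of the next nonzero index, and then it has the same inequalities. So assume that every $n_j\ge1$.

On $[j-1,j)$, set $\nu(t)=n_j$ and $\sigma(t)=l_j$. Define

$$N(t)=\int_t^k\nu,\qquad L(t)=\int_t^k\sigma.$$

We call $(N,L)$ a *profile*. Its defining property is that $\nu$ and $\sigma$ are positive step functions with $\nu\le\sigma\le\rho\nu$. In particular, $N\le L\le\rho N$. The pair $(L,\rho N)$ is also a profile, which we call the *mirror*. Mirroring twice only rescales the profile.

A *clock* is a nondecreasing, locally Lipschitz function $\Phi$ on $[0,k)$ with $\Phi(0)=0$. Statements about derivatives hold almost everywhere. Given a clock, set $\varphi_j=\Phi(j-1)$. Since $h$ is increasing, for $s=i-1$ we have

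$$\sum_jn_jh(\varphi_j-\varphi_i)\le\int_0^kh(\Phi(t)-\Phi(s))\,\nu(t)\,dt=E_N(s)+I_N(s),$$

where

$$E_N(s)=N(s)+\int_0^se^{\Phi(t)-\Phi(s)}\nu(t)\,dt,$$

$$I_N(s)=\int_s^k(\Phi(t)-\Phi(s))\,\nu(t)\,dt=\int_s^kN\Phi'.$$

Define $E_L$ and $I_L$ in the same way from $L$ and $\sigma$. It suffices to find a clock with

$$E_N+I_N\le rN,\qquad E_L+I_L\le rL,\qquad\Phi(k-1)=O(\ln(2n\rho)).$$

Both of our clocks are unchanged by mirroring, so proving either of the first two inequalities for all profiles proves the other.

We bound $E_N$ by comparison. For a locally Lipschitz function $Z$,

$$Z(0)\ge N(0)\ \text{ and }\ -Z'\le(Z-N)\Phi'\quad\Longrightarrow\quad E_N\le Z.\tag{8}$$

Indeed, $E_N(0)=N(0)$ and $E_N'=-(E_N-N)\Phi'$. So $e^\Phi(Z-E_N)$ starts nonnegative and is nondecreasing.

### 4.2 A Clock for Every Spread

Let $\mu=\sqrt{1+\ln\rho}$, and define

$$\Phi'=(1+1/\mu)\max(\nu/N,\ \sigma/L).$$

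Applying (8) with $Z=(1+\mu)N$ gives $E_N\le(1+\mu)N$.

Put $\theta=L/N\in[1,\rho]$. Since $\sigma\ge\nu$ and $\ln\theta+1/\theta\ge1$,

$$-\bigl(N(1+\ln\theta)\bigr)'=\nu\ln\theta+\sigma/\theta\ge\max(\nu,\ \sigma/\theta)=\frac{N\Phi'}{1+1/\mu}.$$

Integrating gives $I_N\le(1+1/\mu)\mu^2N$. Therefore $E_N+I_N\le(1+\mu)^2N$.

Finally, $N(k-1)\ge1$ and $L(k-1)\ge1$, so $\Phi(k-1)\le2(\ln n+\ln(n\rho))$. This proves the lemma for the first value of $r$.

### 4.3 A Clock with Lookahead

Let $\Lambda=\ln\rho$ be sufficiently large, and put $c=\Lambda/20$ and $R=\Lambda-2\ln\Lambda$. All implied constants below are absolute.

The term $I_N$ is large when $N$ is about to stay nearly constant while $L$ falls. The clock must make $E_N$ small at those times, and it can allow $E_N$ to be larger at others. To recognize those times, define $t^+$ and $t^\sharp$ by

$$L(t^+)=\rho^{-1/3}L(t),\qquad N(t^\sharp)=\rho^{-1/3}N(t).$$

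Let $Q(t)=N(t)-N(t^+)$ and $Q^\sharp(t)=L(t)-L(t^\sharp)$. These functions are piecewise linear.

The clock is $\Phi=\Phi_N+\Phi_L$, where both terms start at $0$ and

$$\Phi_N'=\begin{cases}\dfrac{(c+2)\nu}{N+cQ},&cQ\le L/\Lambda,\\[2ex]\dfrac{2\nu}{N+L/\Lambda},&\text{otherwise},\end{cases}\qquad\Phi_L'=\begin{cases}\dfrac{(c+2)\sigma}{L+cQ^\sharp},&cQ^\sharp\le\rho N/\Lambda,\\[2ex]\dfrac{2\sigma}{L+\rho N/\Lambda},&\text{otherwise}.\end{cases}$$

Mirroring exchanges $\Phi_N$ and $\Phi_L$. We say that a time has *type I* if $cQ\le L/\Lambda$, and *type II* otherwise.

**Lemma 4.1.** *We have $E_N\le2N+cQ$ and $E_L\le2L+cQ^\sharp$.*

*Proof.* By mirroring, it suffices to prove the first bound. We apply (8) with $Z=2N+\min(cQ,\ L/\Lambda)$.

Since $N(t^+)$ is nonincreasing, $-Q'\le\nu$. At almost every time of type I, therefore,

$$-Z'\le(c+2)\nu=(Z-N)\Phi_N'.$$

At a time of type II, $L<c\Lambda N$. Hence $cQ^\sharp\le cL<c^2\Lambda N\le\rho N/\Lambda$. So $\Phi_L'$ is given by its first case, and $\Phi_L'\ge\sigma/L$. It follows that

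$$(Z-N)\Phi'\ge2\nu+(N+L/\Lambda)\,\sigma/L\ge2\nu+\sigma/\Lambda=-Z'.\qquad∎$$

For $s\le t$, write

$$p=\ln\frac{N(s)}{N(t)},\qquad q=\ln\frac{L(s)}{L(t)},\qquad\psi=\frac{\Lambda N(s)}{L(s)}.$$

Because $N\le L\le\rho N$, we have $p\le\Lambda+q$ and $\psi\le\Lambda$.

**Lemma 4.2.** *For all $s\le t<k$,*

$$\Phi_N(t)-\Phi_N(s)\le R+3\ln(1+\psi)+O(1+q),\tag{9}$$

$$\Phi_N(t)-\Phi_N(s)\le p+O(\ln\Lambda+q).\tag{10}$$

*Proof.* First suppose that $q\le\Lambda/6$. We integrate $\Phi_N'$ over the two types of times in $[s,t]$ separately.

*Type II.* Since $L(u)\ge L(t)$ on this interval, these times contribute at most

$$\int_s^t\frac{2\nu(u)\,du}{N(u)+L(t)/\Lambda}\le2\ln(1+\psi e^q)\le2\ln(1+\psi)+2q.\tag{11}$$

*Type I.* We have $L(s^+)\le\rho^{-1/6}L(t)\le L(t)/2$, and in particular $t\le s^+$. On $[s,t]$ define

$$G(u)=N(u)+c\,\bigl(N(u)-N(s^+)\bigr).$$

Then $G'=-(c+1)\nu$. Since $u\le s^+\le u^+$, we also have $N\le G\le N+cQ$. At times of type I, therefore,

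$$\Phi_N'\le-\Bigl(1+\frac1{c+1}\Bigr)(\ln G)'.$$

Let $X$ be the integral of $-(\ln G)'$ over the times of type I. We bound $X$ in two ways. First,

$$X\le\ln\frac{G(s)}{G(t)}\le p+\ln(c+1).\tag{12}$$

This is $O(\Lambda)$, so the times of type I contribute at most $X+O(1)$ in total.

Second, at every time of type I,

$$G\le N+L/\Lambda\le(1+\psi)L(s)/\Lambda.$$

Throughout $[s,t]$, the inequality $\sigma\le\rho\nu$ gives

$$G\ge c\,\bigl(N(t)-N(s^+)\bigr)\ge\frac c\rho\bigl(L(t)-L(s^+)\bigr)\ge\frac{c\,L(t)}{2\rho}.$$

As $G$ is decreasing, $X$ is at most the logarithm of the ratio of these two bounds:

$$X\le\ln\frac{2\rho(1+\psi)e^q}{c\Lambda}=R+\ln(1+\psi)+q+\ln40.\tag{13}$$

Adding (11) and (13) proves (9). Adding (11) and (12) proves (10).

Now suppose that $q>\Lambda/6$. Cut $[s,t]$ into at most $12q/\Lambda$ intervals, on each of which $\ln L$ falls by at most $\Lambda/6$. By the case already proved, each contributes $O(\Lambda)$. The total is $O(q)$, which implies both bounds. ∎

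**Completing the proof of Lemma 3.4.** Inequality (10) and its mirror give $\Phi(k-1)=O(\ln(2n\rho))$. It remains to show that $E_L(s)+I_L(s)\le(R+O(1))\,L(s)$.

Fix $s$, and draw $t\in[s,k)$ with density $\sigma(t)/L(s)$. Then $L(t)/L(s)$ is uniform on $(0,1]$, so $\mathbb Eq=1$. Also, $\Pr[t\le s^\sharp]=Q^\sharp(s)/L(s)$.

Put $\omega=L\Phi_L'/\sigma$. Splitting the clock into its two terms gives

$$I_L(s)=\int_s^k\bigl(\omega(t)+\Phi_N(t)-\Phi_N(s)\bigr)\sigma(t)\,dt.$$

Together with Lemma 4.1, this yields

$$\frac{E_L(s)+I_L(s)}{L(s)}\le2+\mathbb E\chi,\qquad\chi=c\,\mathbf 1[t\le s^\sharp]+\omega(t)+\Phi_N(t)-\Phi_N(s).$$

By the definition of $\Phi_L'$, we always have $\omega\le c+2$, and we have $\omega\le2$ whenever $Q^\sharp\ge L/2$.

Call $t$ *early* if $t\le s^\sharp$ or $Q^\sharp(t)<L(t)/2$. If $t$ is not early, then (9) gives

$$\chi\le R+3\ln(1+\psi)+O(1+q).\tag{14}$$

If $t$ is early, we claim that $p\le2\Lambda/3+1+q$. When $t\le s^\sharp$, we have $p\le\Lambda/3$. In the other case,

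$$L(t)<2L(t^\sharp)\le2\rho N(t^\sharp)=2\rho^{2/3}N(t),$$

and the claim follows from $N(s)\le L(s)=e^qL(t)$. So for early $t$, (10) gives

$$\chi\le2c+\tfrac23\Lambda+O(\ln\Lambda+q)\le R-\tfrac15\Lambda+O(q).\tag{15}$$

The last step holds for large $\Lambda$ because $\frac1{10}+\frac23<\frac45$.

Finally, since $\sigma\ge\nu$,

$$\Pr[t\text{ is early}]\ge\frac{Q^\sharp(s)}{L(s)}\ge\frac{N(s)-N(s^\sharp)}{L(s)}\ge\frac{\psi}{2\Lambda}.$$

Combining this with (14) and (15),

$$\mathbb E\chi\le R+3\ln(1+\psi)-\psi/10+O(1)\le R+O(1),$$

because $3\ln(1+\psi)-\psi/10$ is bounded above on $[0,\infty)$. This proves Lemma 3.4 and completes the proof of Theorem 2.1. ∎

## 5 Related Work

We cover cascade optimization, min-sum covering, and the techniques we borrow.

**Cascade Optimization.** The task model, the cost formula, and the encoding of sets as abstaining tasks are from [1]. Streeter [3] used the same encoding earlier. His 4-approximation allows some reuse of computation, and it compares against models that meet the accuracy constraint at every step. Its costs do not depend on the input, and Theorem 3.1 shows that this assumption is essential. More recently, CascadeFilter [9] selects thresholds using per-record token costs for a fixed stage structure. Dean et al. [10] and Kim [11] prove NP-hardness for other LLM planning problems.

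**Min-Sum Covering.** The factor 4 for MSSC [2] extends to weighted sets and elements [12], and to general covering requirements [13]. Happach, Hellerstein, and Lidbetter [14] unify many min-sum results through objectives built from one cost function and one weight function. Objective (1) is a sum of two such objectives that share one ordering. Our results show that the second term raises the threshold from a constant to a logarithm.

**Techniques.** Our lower bounds rest on the covering gaps of [4–7]. Spreading an LP solution over later times, and analyzing the result by convexity, follows [8]. There the rate of spreading is a fixed function of time, whereas ours depends on both the number and the length of the remaining documents. Enumerating monotone sequences of rounded values is a standard device (see, e.g., [15]), as is the method of conditional expectations.

## 6 Conclusion

Under token pricing, the approximability of cascade assembly over a safe pool is governed by the spread of document lengths. The threshold is 4 for equal lengths, $\ln\rho-2\ln\ln\rho+O(1)$ for large spread $\rho$, and $\ln n$ to leading order in general.

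Our algorithms enumerate a large polynomial number of guesses, and we have not evaluated them experimentally. We have not optimized $C_1$ or $\rho_0$, so the explicit ratio is the relevant one at moderate spreads; it is about 11.4 at $\rho=100$. The exact value of $r^*(\rho)$ for $\rho>1$ remains open, as does the threshold with caching when the number of models is unbounded.

## References

[1] S. Shankar, S. Zeighami, and A. G. Parameswaran. Task Cascades for Efficient Unstructured Data Processing. *Proc. ACM Manag. Data* 4(1), Article 88, 2026. arXiv:2601.05536.

[2] U. Feige, L. Lovász, and P. Tetali. Approximating Min Sum Set Cover. *Algorithmica* 40:219–234, 2004.

[3] M. Streeter. Approximation Algorithms for Cascading Prediction Models. *ICML*, 2018. arXiv:1802.07697.

[4] U. Feige. A Threshold of ln n for Approximating Set Cover. *J. ACM* 45(4):634–652, 1998.

[5] I. Dinur and D. Steurer. Analytical Approach to Parallel Repetition. *STOC*, 2014.

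[6] D. Moshkovitz. The Projection Games Conjecture and the NP-Hardness of ln n-Approximating Set-Cover. *Theory of Computing* 11(7):221–235, 2015.

[7] T. Ezra, M. Feldman, and M. Schlesinger. On the (In)approximability of Combinatorial Contracts. *ITCS*, 2024. Numbering follows arXiv:2311.18425.

[8] N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved Approximations for Min Sum Vertex Cover and Generalized Min Sum Set Cover. *SODA*, 2021. arXiv:2007.09172.

[9] Y. He, T. Zhong, H. Chen, X. Zhang, M. Yang, and W. Wang. CascadeFilter: Cost-Efficient Semantic Filtering with Joint Threshold Selection. arXiv:2611.08367, 2026.

[10] A. Dean, Z. Zhang, S. Jasin, and Y. Liu. Multi-LLM Query Optimization. arXiv:2603.24617, 2026.

[11] K. Kim. When Plans Change Answers: Formalizing Cost-Accuracy Optimization for Semantic Queries. arXiv:2610.08089, 2026.

[12] K. Munagala, S. Babu, R. Motwani, and J. Widom. The Pipelined Set Cover Problem. *ICDT*, 2005.

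[13] A Tight 4-Approximation for Generalized Min-Sum Set Cover via Bidirectional Kernel Rounding. Preprint, arXiv:2612.46663.

[14] F. Happach, L. Hellerstein, and T. Lidbetter. A General Framework for Approximating Min Sum Ordering Problems. arXiv:2004.05954.

[15] D. Chakrabarty and C. Swamy. Approximation Algorithms for Minimum Norm and Ordered Optimization Problems. *STOC*, 2019.
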